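\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{charact}[theorem]{Characterization}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\Box$\par\medskip}

\newcommand{\no}{\mathcal{N}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\preccurlyeq}

\title{Power-rate Stability of Geary's Characterization and Worst-case Bahadur Slopes of Two-dimensional Kolmogorov-type Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the mean and the variance of a sample of fixed size $m\geq3$ from a continuous distribution are $\eps$-independent, in the sense of the two-dimensional Kolmogorov distance. We prove that, up to a logarithmic factor, the distribution is within $\eps^{2/(m+2)}$ of a normal law in the Cram\'er--von Mises distance, and that this exponent is optimal. No moments or densities are assumed. In the Kolmogorov distance we obtain the exponent $2/(m+3)$, whose optimality remains open; the classical bound is of order $(\log 1/\eps)^{-1/2}$. For the characterization of shifted exponential laws by independence of the minimum and the range of two observations, the optimal exponent is $1/2$ in both distances. This determines the orders of the worst-case Bahadur slopes and of the detection rates of the corresponding Kolmogorov-type tests in the Cram\'er--von Mises distance, up to logarithms in the normal case.
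\end{abstract}

\section{Introduction}
Many goodness-of-fit tests measure how badly a sample violates a property that characterizes the null family; see the survey \cite{nikitin}. Milo\v sevi\'c and Obradovi\'c \cite{mo} studied the Bahadur efficiency of such a test when the property is the independence of two statistics. Their test is a supremum over the plane, and it rests on a characterization of the exponential law due to Fisz \cite{fisz}. The best known property of this kind is Geary's characterization of normality by the independence of the sample mean and variance (\cite{geary}, \cite{lukacs}, \cite{ks}). It has also been used for testing (e.g. \cite{lm}), and Nikitin \cite[Section 9.2]{nikitin} pointed out the lack of an analytic comparison of such tests with other tests of normality.

A characterization gives consistency. To know how distant an alternative can escape detection we need its \emph{stability}: if the joint distribution function of the two statistics is within $\eps$ of the product of its marginals, how far can the population be from the null family?

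For Geary's theorem this question goes back to Hoang Huu Nhu \cite{hoang}. Assuming a moment of order greater than two, he bounded the Kolmogorov distance to the normal law by $C(\log1/\eps)^{-1/2}$; see also \cite{klr}, \cite{lukacsSurvey}. Stability for the wider class of tubular statistics is considered in \cite{ky83}, which we know only from its abstract. For two observations the problem reduces to Bernstein's theorem on linear forms, where bounds by a power of $\eps$ are known under various definitions of $\eps$-independence (\cite{meshalkin}, \cite{ky85}, \cite{mk}). For $m\geq3$ observations, and the definition used here, we know of no earlier bound by a power of $\eps$.

We show that the true order in the Cram\'er--von Mises distance is $\eps^{2/(m+2)}$, up to a logarithmic factor, for every fixed $m\geq3$. The classical argument controls the characteristic function only at frequencies of order $(\log1/\eps)^{1/2}$. To go further we convolve the distribution with a normal kernel of \emph{complex} variance. Approximate independence determines the $m$-th power of this convolution where the normal density is not too small. The imaginary part of the variance acts as time in the Schr\"odinger equation, and every oscillating component of the distribution visits that region at some time.

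Section 2 contains the deviation bounds that we need. In Section 3 we prove the stability theorems for the normal and the exponential distribution. Section 4 applies them to the tests.

\section{Supremum-type Statistics and their Deviations}
Let $V_1$ and $V_2$ be symmetric functions of $m$ independent observations from a distribution function (d.f.) $F$. Let $H$ be their joint d.f. and $G_1,G_2$ its marginals. Given a sample of size $n\geq m$, let $H_n,G_{1,n},G_{2,n}$ be the corresponding $U$-empirical d.f.'s, obtained by averaging over all subsamples of size $m$. Put
\begin{gather*}
\Delta(t_1,t_2)=H(t_1,t_2)-G_1(t_1)G_2(t_2),\qquad \kappa(F)=\sup_{t_1,t_2}|\Delta(t_1,t_2)|,\\
K_n=\sup_{t_1,t_2}|H_n(t_1,t_2)-G_{1,n}(t_1)G_{2,n}(t_2)|.
\end{gather*}
The statistic $K_n$ is the one proposed in \cite{mo}. Throughout, $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

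We use the following theorem from \cite{np}.
\begin{theorem}\label{thNP}
Let $U_n$ be a $U$-statistic of degree $p$ with a bounded centered kernel whose projection has variance $\sigma^2>0$. For small $x>0$ the limit of $n^{-1}\log P\{U_n\geq x\}$ exists and equals $-x^2/(2p^2\sigma^2)+O(x^3)$.
\end{theorem}

For fixed $t_1,t_2$ write $a=G_1(t_1)$, $b=G_2(t_2)$ and
\begin{equation}\label{xi}
\xi(x)=E\big[(I\{V_1\leq t_1\}-a)(I\{V_2\leq t_2\}-b)\,\big|\,X_1=x\big].
\end{equation}

\begin{lemma}\label{dev}
(a) For every $F$ and $x>0$ we have $P\{|K_n-\kappa(F)|\geq x\}\leq Ce^{-cnx^2}$.

(b) Suppose that $\kappa(F)=0$ and that $\xi(X_1)$ is not almost surely zero for some $t_1,t_2$. Then $\liminf P\{\sqrt nK_n>y\}>0$ for every $y$, and there is a constant $C_F$ such that $\liminf n^{-1}\log P\{K_n\geq x\}\geq-C_Fx^2$ for all small $x>0$.
\end{lemma}
\begin{proof}
(a) We have $|K_n-\kappa(F)|\leq3\sup|H_n-H|$. By Hoeffding's representation \cite{hoeffding}, $H_n$ is an average of empirical d.f.'s, each built from $\lfloor n/m\rfloor$ independent vectors with d.f. $H$. The uniform deviation $Z$ of each of them from $H$ satisfies $P\{Z>x\}\leq Ce^{-cnx^2}$, by \cite{kw}. Hence $Ee^{cnZ^2}\leq C$ for a smaller $c$. Jensen's inequality transfers this bound to the average, and Markov's inequality gives (a).

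(b) At a fixed point, $H_n-G_{1,n}G_{2,n}$ differs by $O(1/n)$ from a $U$-statistic of degree $2m$ with a bounded centered kernel and projection $\xi/2$. Apply its asymptotic normality and Theorem \ref{thNP}.
\end{proof}

\section{The Characterizations and their Stability}
Let $\no$ be the family of non-degenerate normal laws, and let $\ex$ be the family of laws $1-e^{-\lambda(x-\mu)}$, $x\geq\mu$, with $\lambda>0$ and $\mu\in\mathbb R$. Put $\bar X=m^{-1}\sum_{j=1}^mX_j$ and $S^2=\sum_{j=1}^m(X_j-\bar X)^2$.

\begin{charact}[Geary]
A non-degenerate $F$ belongs to $\no$ if and only if $\bar X$ and $S^2$ are independent.
\end{charact}

\begin{charact}[Fisz]
A continuous $F$ belongs to $\ex$ if and only if $\min(X_1,X_2)$ and $|X_1-X_2|$ are independent.
\end{charact}

The shift $\mu$ has to be allowed, since it does not affect independence. We denote the two versions of $\kappa$ by $\kappa^{\no}$ and $\kappa^{\ex}$. The Kolmogorov and Cram\'er--von Mises distances are
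\[
\rho(F,G)=\sup_x|F(x)-G(x)|,\qquad \omega(F,G)=\Big(\int(F-G)^2\,dG\Big)^{1/2}\leq\rho(F,G).
\]
The following theorem is our main result.

\begin{theorem}\label{main}
Let $m\geq3$, and let $F$ be any d.f. with $\kappa^{\no}(F)\leq\eps$, where $0<\eps\leq1/10$. Then either $F$ has an atom of mass at least $1-6\eps$, or there is $G\in\no$ such that
\[
\omega(F,G)\leq C\eps^{\frac2{m+2}}\log^C\frac1\eps,\qquad
\rho(F,G)\leq C\eps^{\frac2{m+3}}\log^C\frac1\eps .
\]
\end{theorem}

\begin{theorem}\label{thExp}
If $F$ is continuous and $\kappa^{\ex}(F)\leq\eps$, where $\eps>0$, then $\rho(F,G)\leq25\sqrt\eps$ for some $G\in\ex$.
\end{theorem}

The next theorem shows that the exponents $2/(m+2)$ and $1/2$ cannot be increased.

\begin{theorem}\label{sharp}
Let $F_k^{\no}$ and $F_k^{\ex}$ have densities proportional to $e^{-x^2/2}(1+\sin kx)$ on $\mathbb R$ and to $e^{-x}(1+\sin kx)$ on $(0,\infty)$. For all large $k$,
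\begin{align*}
\kappa^{\no}(F_k^{\no})&\leq Ck^{-(m+2)/2},&\inf_{G\in\no}\omega(F_k^{\no},G)&\geq c/k,\\
\kappa^{\ex}(F_k^{\ex})&\leq Ck^{-2},&\inf_{G\in\ex}\omega(F_k^{\ex},G)&\geq c/k.
\end{align*}
\end{theorem}

\subsection{Stability for Normal Distribution}
In proving Theorem \ref{main} we may take $\eps$ sufficiently small, depending on $m$. Put
\[
\ell=\log(1/\eps),\qquad q=\eps^{2/(m+2)},
\]
and write $a\pl b$ if $a\leq C\ell^Cb$. We first reduce the problem to bounded variables.

\begin{lemma}\label{trunc}
Let $\kappa^{\no}(F)\leq\eps$, and suppose that $F$ has no atom of mass at least $1-6\eps$. Then there is a non-degenerate $\widetilde F$ with $\rho(F,\widetilde F)\leq9\eps$ and $\kappa^{\no}(\widetilde F)\leq C\eps$ which, after standardization to mean $0$ and variance $1$, is supported in $[-L,L]$. Here $L=\ell^C\geq\ell$.
\end{lemma}
\begin{proof}
Let $0$ be a median of $F$ and put $p(x)=P\{|X_1|>x\}$. Let $s$ be the least $x\geq0$ with $p(x)\leq1/(8m^2)$. Each of the events $\{|\bar X|>x\}$ and $\{S^2>mx^2\}$ has probability at most $mp(x)$. Both occur if $|X_1|>2mx$ and $|X_j|\leq x$ for $j\geq2$. The covariance of their indicators is at most $2\eps$, so
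\[
p(2mx)\leq2m^2p(x)^2+4\eps,\qquad x\geq s.
\]
If $s=0$, this gives $p(0)\leq6\eps$, which is excluded. So we may rescale to $s=1$. By induction,
\[
p((2m)^j)\leq2^{-2^j}/(4m^2)+8\eps,\qquad j\geq0.
\]
Thus $p(b)\leq9\eps$ for some $b$ with $1\leq b\pl1$. Let $\widetilde F$ be the law of $\widetilde X=X_1I\{|X_1|\leq b\}$. Truncation changes the sample with probability at most $9m\eps$, so $\kappa^{\no}(\widetilde F)\leq C\eps$. Finally, $\widetilde X$ has median $0$ and $P\{|\widetilde X|\geq1\}\geq1/(8m^2)-9\eps$, so its variance is at least $c$.
\end{proof}

The quantities $\kappa^{\no}$, $\rho$ and $\omega$ are invariant under changes of location and scale. Hence we assume from now on that $F$ has mean $0$, variance $1$ and support in $[-L,L]$, and we compare it with the standard normal d.f. $\Phi$. Now $|\Delta|\leq C\eps$, and $\Delta$ vanishes outside $[-L,L]\times[0,mL^2]$. For smooth complex functions $a,b$, Hoeffding's covariance identity reads
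\begin{equation}\label{cov}
E\,a(\bar X)b(S^2)-E\,a(\bar X)\,E\,b(S^2)=\iint\Delta(y,s)a'(y)b'(s)\,dy\,ds.
\end{equation}

We write $\hat u(t)=\int u(x)e^{itx}dx$. For $\mathrm{Re}\,z>0$ let
\[
\gamma_z(x)=(2\pi z)^{-1/2}e^{-x^2/(2z)},\qquad f_z(x)=E\gamma_z(x-X_1),
\]
so that $\hat\gamma_z(t)=e^{-zt^2/2}$. For $u\in L^2$ and real $\tau$, let $u^\tau$ be the function with Fourier transform $e^{-i\tau t^2/2}\hat u(t)$. Let $\varphi$ be the characteristic function of $F$ and put $r(t)=\varphi(t)-e^{-t^2/2}$. We shall estimate
\[
N=N(h)=\Big(\int|r(t)|^2e^{-h^2t^2}dt\Big)^{1/2},\qquad q\leq h\leq2,
\]
which is a continuous non-increasing function of $h$. For given $h$ and $\tau$ put
\[
w=1+h^2,\qquad z=h^2+i\tau,\qquad \gamma=\gamma_{1+z},\qquad R=f_{h^2}-\gamma_w.
\]
Then $R^\tau=f_z-\gamma$ and $\|R^\tau\|_2=N/\sqrt{2\pi}$. Moreover,
\begin{equation}\label{tail}
|R|\leq C/\eps\ \text{ on }\mathbb R,\qquad |R(y)|\leq Ce^{-cy^2}\ \text{ for }|y|\geq2L.
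\end{equation}
Since $L\geq\ell$, any quantity bounded by $\eps^{-C}e^{-cL^2}$ is at most $\eps^2$; we call it negligible. In particular, the frequencies $|t|>L/h$ make a negligible contribution to $N^2$ and to
\[
D=\int|\varphi(t)^m-e^{-mt^2/2}|\,(1+h|t|)\,e^{-mh^2t^2/2}dt.
\]

The next lemma is a quantitative form of the argument of Lukacs \cite{lukacs}.

\begin{lemma}\label{low}
For $|t|\leq k_0=\sqrt{\ell/m}$ we have $|r(t)|\pl\eps^{1/2}t^2$. Also $D\pl\eps+N^m$.
\end{lemma}
\begin{proof}
Near the origin put $\psi=\log\varphi+t^2/2$, so that $\psi(0)=\psi'(0)=0$. We have $ES^2=m-1$ and
\[
E\,S^2e^{imt\bar X}=(m-1)(\varphi'^2-\varphi\varphi'')\varphi^{m-2}.
\]
Thus \eqref{cov} gives $|\varphi^m\psi''|\leq C\eps L^3|t|$. On any interval around $0$ on which $|\psi|\leq1$, two integrations yield
\begin{equation}\label{psi}
|\psi(t)|\leq C\eps L^3|t|^3e^{mt^2/2}.
\end{equation}
Define $k_1$ by $e^{-mk_1^2/2}=\eps L^7$; then $k_0\leq k_1\leq L$. For $|t|\leq k_1$ the right side of \eqref{psi} is at most $C/L<1/2$. By continuity, $\psi$ is defined and satisfies \eqref{psi} on all of $[-k_1,k_1]$. This proves the first claim. It also gives $|\varphi^m-e^{-mt^2/2}|\pl\eps$ on that interval.

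For $k_1<|t|\leq L/h$ the integrand of $D$ is at most $CL(|\hat R|^m+e^{-mt^2/2})$. By \eqref{tail}, $\sup|\hat R|\leq\|R\|_1\pl N+\eps$. Since $\int|\hat R|^2=N^2$, the second claim follows.
\end{proof}

Put $J=[-L^2,L^2]$ and $2J=[-2L^2,2L^2]$. The exponent in Theorem \ref{main} comes from the bound \eqref{emean} below.

\begin{lemma}\label{ident}
There are a number $\Lambda=\Lambda(z)$ and smooth functions $g_z,e_z$ such that
\begin{equation}\label{key}
f_z^m=\Lambda(\gamma^m+g_z)+e_z,\qquad |g_z|+h|g_z'|\leq CD\quad\text{on }\mathbb R.
\end{equation}
With $B(\tau)=\|e_z\|_{L^2(2J)}+h\|e_z'\|_{L^2(2J)}$, we have
\begin{gather}
\sup_J|e_z|\pl\eps|z|^{-(m+4)/2},\label{esup}\\
\int_{\mathbb R}|\tau|^{m+1}B(\tau)^2d\tau\pl\eps^2.\label{emean}
\end{gather}
\end{lemma}
\begin{proof}
Since $\sum_j(X_j-x)^2=S^2+m(\bar X-x)^2$,
\begin{equation}\label{power}
f_z(x)^m=m^{-1/2}(2\pi z)^{(1-m)/2}E\big[\gamma_{z/m}(x-\bar X)\,e^{-S^2/(2z)}\big].
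\end{equation}
Let $e_z$ be the error made in \eqref{power} when the expectation is replaced by the product of the two expectations. Only one factor of that product depends on $x$, namely
\[
E\gamma_{z/m}(x-\bar X)=\frac m{2\pi}\int\varphi(t)^me^{-mzt^2/2-imtx}dt.
\]
Replacing $\varphi^m$ by $e^{-mt^2/2}$ turns this into $\gamma_{(1+z)/m}=\sqrt m\,(2\pi(1+z))^{(m-1)/2}\gamma^m$. The coefficient of $\gamma^m$ has modulus at least $1$, and \eqref{key} follows.

By \eqref{cov}, with a constant $c_m$,
\begin{gather*}
e_z(x)=c_mz^{-(m+1)/2}\int(x-y)\gamma_{z/m}(x-y)M_z(y)\,dy,\\
M_z(y)=\frac1z\int_0^\infty\Delta(y,s)e^{-s/(2z)}ds.
\end{gather*}
The function $M_z$ is supported in $[-L,L]$ and $|M_z|\pl\eps/|z|$. Together with $|\gamma_{z/m}|\leq C|z|^{-1/2}$, this gives \eqref{esup}.

Both $|\hat\gamma_{z/m}(t)|$ and $h|t\hat\gamma_{z/m}(t)|$ are bounded by $C$. Splitting the factor $x-y$ into its two terms and using Plancherel's theorem, we get
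\[
B(\tau)\pl|z|^{-(m+1)/2}\|M_z\|_2.
\]
Fix $y$. By the Paley--Wiener theorem, $\Psi(z)=\int_0^\infty\Delta(y,s)e^{-sz/2}ds$ belongs to the Hardy space $H^2$ of the right half-plane, with norm at most $C\|\Delta(y,\cdot)\|_2$. The map $\Psi(z)\mapsto z^{-1}\Psi(1/z)$ is an isometry of that space, because it multiplies the element $(1-z)^j/(1+z)^{j+1}$ of the standard orthogonal basis by $(-1)^j$. Therefore
\[
\int|M_{h^2+i\tau}(y)|^2d\tau\leq C\int\Delta(y,s)^2ds.
\]
Integration in $y$ proves \eqref{emean}.
\end{proof}

We have to extract an $m$-th root in \eqref{key}. For small $h$ the error is small only on average, so the branch of the root may change with $x$. The last assertion of the next lemma is unaffected by such changes.

\begin{lemma}\label{root}
Let $Q$ be a continuous complex function on an interval, and put $\eta=\sup|Q^m-1|$. If $\eta\leq1/2$, there is an $m$-th root of unity $\zeta$ such that $|Q-\zeta|\leq|Q^m-1|$ at every point. For any value of $\eta$, the oscillation of $Q$ is at most $6\eta$.
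\end{lemma}
\begin{proof}
If $\eta\leq1/2$, the ratio of $Q$ to the principal root of $Q^m$ is continuous and takes finitely many values, so it is a constant $\zeta$. Now use $|(1+s)^{1/m}-1|\leq|s|$ for $|s|\leq1/2$. If $\eta>1/2$, then $|Q|\leq1+\eta\leq3\eta$.
\end{proof}

Put $N_*=\ell^{-A_0}$, where $A_0=A_0(m)$ is sufficiently large. None of the constants hidden in $\pl$ will depend on $A_0$.

\begin{lemma}\label{lam}
Let $|\tau|\leq L$ and $\theta=N+\eps+\|e_z\|_{L^2[0,1]}\leq3N_*$. Then $|\Lambda-1|\leq1/2$, and the principal root $\lambda=\Lambda^{1/m}$ satisfies $|\lambda-1|\pl\theta$. The function $Q=f_z/(\lambda\gamma)$ satisfies
\begin{equation}\label{Q}
|Q^m-1|\leq(|g_z|+2|e_z|)\,|\gamma|^{-m}\quad\text{on }\mathbb R,
\end{equation}
and $|Q(x_0)-1|\pl\theta$ for some $x_0\in[0,1]$.
\end{lemma}
\begin{proof}
Choose $x_0\in[0,1]$ with $|R^\tau(x_0)|^2+|e_z(x_0)|^2\leq\theta^2$. On $[0,1]$ we have $|\gamma|\geq cL^{-1/2}$. So at $x_0$ each of $|f_z/\gamma-1|$, $|e_z/\gamma^m|$ and $|g_z/\gamma^m|$ is $\pl\theta$. Solving \eqref{key} for $\Lambda$ at this point gives $|\Lambda-1|\pl\theta$. All claims follow when $A_0$ is large.
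\end{proof}

The last lemma recovers the high frequencies of $u$ from the behavior of $u^\tau$ near the origin. It is an observability inequality for the Schr\"odinger equation, which we prove with the usual Gaussian wave packet transform (see \cite{folland}).

\begin{lemma}\label{obs}
Let $1/(2m)\leq v\leq5$, $7\leq k_-\leq k_+-1\leq1/\eps$ and $0\leq\nu\leq1$. Put
\[
\mathcal K=\{k:k_-\leq|k|\leq k_+\},\qquad T=\{\tau:L^{-3}/k_+\leq|\tau|\leq7L/k_-\}.
\]
Let $|u|\leq C/\eps$ on $\mathbb R$ and $|u(y)|\leq Ce^{-cy^2}$ for $|y|\geq3L$. Let $\chi$ be a measurable function. Suppose that for every $\tau\in T$ there is a number $\nu_\tau$ with $|\nu_\tau|\leq\nu$ and
\[
\big\|(u-\nu_\tau\gamma_w)^\tau\,\gamma_{v-i\tau}\big\|_{L^2(J)}\leq\chi(\tau).
\]
Then
\[
\int_{\mathcal K}|\hat u|^2\pl\eps^2+\nu^2e^{-ck_-^2}+\int_T\chi(\tau)^2\frac{d\tau}{|\tau|}.
\]
\end{lemma}
\begin{proof}
For $\mathrm{Re}\,\zeta>0$ define
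\begin{equation}\label{W}
W_\zeta u(a,k)=\int u(y)\gamma_\zeta(y-a)e^{iky}dy=\frac1{2\pi}\int\hat u(k+s)e^{-\zeta s^2/2-isa}ds.
\end{equation}
Plancherel's theorem in $a$ gives
\[
\int|W_vu(a,k)|^2da=\frac1{2\pi}\int|\hat u(t)|^2e^{-v(t-k)^2}dt.
\]
Consequently
\[
\int_{\mathcal K}|\hat u|^2\leq C\int_{\mathcal K}\!\int|W_vu|^2da\,dk,\qquad
\int_{\mathcal K}\!\int|W_v\gamma_w|^2da\,dk\leq Ce^{-ck_-^2}.
\]
For $|a|>6L$ we have $|W_vu|\leq C\eps^{-1}e^{-ca^2}$, so this region is negligible.

Let $\Sigma_\tau=\{(a,k):k\in\mathcal K,\ |a-\tau k|\leq L^{-2}\}$. Fix $k\in\mathcal K$ and $0\leq a\leq6L$. Every $\tau$ with $L^{-3}\leq\tau k-a\leq2L^{-3}$ lies in $T$ and satisfies $(a,k)\in\Sigma_\tau$. These $\tau$ have $d\tau/|\tau|$-measure at least $L^{-4}/7$. Negative $a$ are treated symmetrically. Hence
\[
\int_{\mathcal K}|\hat u|^2\pl\eps^2+\int_T\Big(\iint_{\Sigma_\tau}|W_vu|^2\Big)\frac{d\tau}{|\tau|}.
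\]
Note that $\int_Td\tau/|\tau|\pl1$. So it suffices to show, for $\widetilde u=u-\nu_\tau\gamma_w$, that
\[
\iint_{\Sigma_\tau}|W_v\widetilde u|^2\leq C\chi(\tau)^2+\eps^2.
\]
Substituting $\hat{\widetilde u}(t)=e^{i\tau t^2/2}\widehat{\widetilde u^\tau}(t)$ in \eqref{W} gives
\[
|W_v\widetilde u(a,k)|=|W_{v-i\tau}\widetilde u^\tau(a-\tau k,k)|.
\]
Put $b=a-\tau k$ and apply Plancherel's theorem in $k$:
\[
\iint_{\Sigma_\tau}|W_v\widetilde u|^2\leq2\pi\int_{|b|\leq L^{-2}}\int|\widetilde u^\tau(x)|^2|\gamma_{v-i\tau}(x-b)|^2dx\,db.
\]
For $x\in J$ we have $|xb|\leq1$, so $|\gamma_{v-i\tau}(x-b)|\leq C|\gamma_{v-i\tau}(x)|$. For $x\notin J$ we have $|\gamma_{v-i\tau}(x-b)|\leq Ce^{-cL^2}$, because $|\tau|\leq L$. Since $\|\widetilde u^\tau\|_2\pl1/\eps$, this last part is negligible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $h_1=q^{2/(m+4)}$, so that $\eps h_1^{-(m+4)/2}=q^{m/2}$.

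\smallskip\emph{Step 1: $N(h)\pl q$ for $h_1\leq h\leq2$.} Assume first that $N=N(h)\leq N_*$. We use Lemma \ref{obs} with $u=R$, $v=w$, $k_-=k_0$ and $k_+=L/h$. For $\tau\in T$, \eqref{esup} gives $\sup_J|e_z|\pl q^{m/2}$, so Lemma \ref{lam} applies. By Lemma \ref{low},
\[
\eta:=q^{m/2}+\sup_J(|g_z|+2|e_z|)\pl q^{m/2}+N^m.
\]
The set $J_0=\{x\in J:|\gamma(x)|^m\geq2\eta\}$ is an interval containing $[0,1]$. By \eqref{Q}, the first part of Lemma \ref{root} applies on $J_0$. Evaluation at $x_0$ shows that $\zeta=1$. Thus, on $J_0$,
\[
|f_z-\lambda\gamma|\,|\gamma|\leq C\eta|\gamma|^{2-m}\leq C\eta^{2/m}.
\]
On $J\setminus J_0$ both $|\gamma|$ and $|f_z|$ are at most $C\eta^{1/m}$, so the final bound holds there too.

Now $f_z-\lambda\gamma=(R-(\lambda-1)\gamma_w)^\tau$ and $|\gamma_{w-i\tau}|=|\gamma|$. Hence the hypothesis of Lemma \ref{obs} holds with $\chi\pl q+N^2$ and $\nu\pl q+N$. Adding the frequencies $|t|\leq k_0$, which are covered by Lemma \ref{low}, we get
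\[
N\pl q+N^2+\eps^cN.
\]
For large $A_0$ the last two terms can be absorbed by the left side. So $N(h)\leq N_*$ implies $N(h)\pl q$, and in particular $N(h)\leq N_*/2$. Lemma \ref{low} gives $N(2)^2\pl\eps+e^{-4k_0^2}=\eps+\eps^{4/m}$, whence $N(2)\leq N_*$. The claim follows by continuity in $h$.

\smallskip\emph{Step 2: if $q\leq h\leq h_1$ and $N=N(h)\leq N_*$, then}
\begin{equation}\label{high}
N_+(h):=\Big(\int_{|t|\geq1/(2h)}|r(t)|^2e^{-h^2t^2}dt\Big)^{1/2}\pl\eps h^{-(m+2)/2}+N^m+hN.
\end{equation}
Put $\delta=h/L$ and $u(x)=R(x+\delta)-R(x)$. We use Lemma \ref{obs} with $v=1/(2m)$, $k_-=1/(2h)$, $k_+=L/h$ and $\nu=0$. On $\mathcal K$ we have $|\hat u|\geq cL^{-1}|\hat R|$, and on $T$ we have $L^{-4}h\leq|\tau|\leq14Lh\leq v$. We claim that
\begin{equation}\label{local}
\|u^\tau\gamma_{v-i\tau}\|_{L^2(J)}\pl B(\tau)+D+hN,\qquad\tau\in T.
\end{equation}
If $B(\tau)>N$, this is clear from $\|u^\tau\|_2\leq N$. Otherwise Lemma \ref{lam} applies. Since $R^\tau=\gamma(\lambda Q-1)$,
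\[
u^\tau(x)=\lambda\gamma(x)\big(Q(x+\delta)-Q(x)\big)+R^\tau(x+\delta)\Big(1-\frac{\gamma(x)}{\gamma(x+\delta)}\Big).
\]
Let $x\in J$ and $x\leq y\leq x+\delta$. As $\delta L^2\leq1$ and $|\tau|\leq v$,
\[
|\gamma_{v-i\tau}(x)|\leq Ce^{-mx^2/2}\leq C|\gamma(y)|^m,\qquad\Big|1-\frac{\gamma(x)}{\gamma(x+\delta)}\Big|\pl h.
\]
The oscillation bound of Lemma \ref{root} on $[x,x+\delta]$, together with \eqref{Q}, now gives
\[
|u^\tau(x)\gamma_{v-i\tau}(x)|\pl D+|e_z(x)|+\int_0^\delta|e_z'(x+s)|\,ds+h|R^\tau(x+\delta)|.
\]
Minkowski's inequality yields \eqref{local}. By \eqref{emean},
\[
\int_TB(\tau)^2\frac{d\tau}{|\tau|}\pl\eps^2h^{-(m+2)},
\]
so \eqref{high} follows from Lemmas \ref{obs} and \ref{low}.

\smallskip\emph{Step 3: all scales.} Under the assumptions of Step 2, a dyadic splitting of the frequencies gives
\[
N(h)^2\leq CN(h_1)^2+C\sum_{j\geq0:\ 2^jh\leq h_1}N_+(2^jh)^2.
\]
The sum has at most $C\ell$ terms, and $N(2^jh)\leq N(h)\leq N_*$. Steps 1 and 2 therefore give
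\[
N\pl q+\eps h^{-(m+2)/2}+N^m+h_1N.
\]
Absorbing the last two terms, we obtain
\begin{equation}\label{final}
N(h)\pl q+\eps h^{-(m+2)/2}=q+(q/h)^{(m+2)/2}.
\end{equation}
Choose $A=A(m)$ so large that \eqref{final} implies $N(h)\leq N_*/2$ whenever $h\geq h_0:=q\ell^A$. By continuity, starting at $h_1$, both \eqref{final} and $N(h)\leq N_*$ hold on $[h_0,h_1]$. By Step 1 they hold on $[h_0,2]$.

\smallskip\emph{Step 4: the two distances.} We have
\[
\omega(F,\Phi)^2\leq\int(F-\Phi)^2dx=\frac1{2\pi}\int\frac{|r(t)|^2}{t^2}dt.
\]
By Lemma \ref{low}, the range $|t|\leq1$ contributes $\pl\eps$. For $h_0\leq h\leq1$, the block $1/(2h)\leq|t|\leq1/h$ contributes at most $Ch^2N(h)^2\pl q^2$. At most $C\ell$ such blocks cover $1\leq|t|\leq1/h_0$.

For the remaining frequencies, observe that
\[
\int|\varphi(t)|^2e^{-h_0^2(t-s)^2}dt=\frac{\sqrt\pi}{h_0}E\big[e^{is(X_1-X_2)}e^{-(X_1-X_2)^2/(4h_0^2)}\big]
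\]
is largest at $s=0$, where it is at most $C(1+N(h_0)^2)\leq C$. So the integral of $|r|^2$ over any interval of length $1/h_0$ is at most $C$. The range $|t|>1/h_0$ thus contributes at most $C\sum_{j\geq1}h_0^2/j^2\pl q^2$. This proves $\omega(F,\Phi)\pl q$.

Finally, put $h_2=\eps^{2/(m+3)}\geq h_0$. By Esseen's smoothing inequality,
\[
\rho(F,\Phi)\leq Ch_2+C\int_{|t|\leq1/h_2}\frac{|r(t)|}{|t|}dt.
\]
The range $|t|\leq1$ contributes $\pl\eps^{1/2}$. By the Cauchy--Schwarz inequality, a block with $h_2\leq h\leq1$ contributes at most
\[
Ch^{1/2}N(h)\pl q+\eps h_2^{-(m+1)/2}\leq2h_2.
\]
Hence $\rho(F,\Phi)\pl h_2$. Undoing the truncation of Lemma \ref{trunc} adds at most $9\eps$ to either distance.
\end{proof}

\subsection{Stability for Exponential Distribution}
We reduce Theorem \ref{thExp} to the lack of memory property. Stability bounds for that property are classical (see \cite{av}); we include a short proof of the one we need.

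\begin{lemma}\label{memory}
Let $g$ be continuous and non-increasing on $[0,\infty)$, with $g(0)=1$ and $g(\infty)=0$. If $|g(x+t)-g(x)g(t)|\leq\eta$ for all $x,t\geq0$, then $\sup_x|g(x)-e^{-\lambda x}|\leq4\eta$ for some $\lambda>0$.
\end{lemma}
\begin{proof}
Rescale so that $g(1)=b=3/4$. Put $u(x)=g(x)-b^x$ and $M=\sup|u|$. For $x\leq1$,
\[
\tfrac32|u(x)|\leq|g(x)^2-b^{2x}|\leq M+\eta.
\]
For $x\geq1$ we have $|u(x)|\leq b|u(x-1)|+\eta$. Hence $M\leq\frac34M+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thExp}]
We may assume that $h=\sqrt\eps\leq1/2$. Put $\bar F=1-F$ and $p_t=P\{|X_1-X_2|>t\}$ for $t\geq0$. The hypothesis says that
\[
\Big|2\int_s^\infty\bar F(x+t)\,dF(x)-p_t\bar F(s)^2\Big|\leq h^2,\qquad-\infty\leq s\leq\infty.
\]
Take $s<s'$ with $\bar F(s)-\bar F(s')=h$ and subtract the two relations. The integrand is monotone, so
\[
\bar F(s'+t)\leq p_t\bar F(s')+\tfrac32h,\qquad\bar F(s+t)\geq p_t\bar F(s)-\tfrac32h.
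\]
By continuity of $F$, the first inequality holds whenever $\bar F(s')\leq1-h$. The second holds whenever $\bar F(s)\geq h$, and it is trivial otherwise.

Choose $\mu$ with $\bar F(\mu)=1-h$ and put $g(x)=\bar F(\mu+x)/(1-h)$. Then $|g(x+t)-p_tg(x)|\leq3h$ for $x,t\geq0$. The case $x=0$ gives $|g(t)-p_t|\leq3h$, so Lemma \ref{memory} applies with $\eta=6h$. Since $F\leq h$ to the left of $\mu$, and $|\bar F(\mu+x)-g(x)|\leq h$ for $x\geq0$, the theorem follows.
\end{proof}

\subsection{Optimality of the Exponents}
\begin{proof}[Proof of Theorem \ref{sharp}]
Expand
\[
\prod_{j=1}^m(1+\sin kx_j)=\sum_{\alpha\in\{-1,0,1\}^m}c_\alpha e^{ik\alpha\cdot x},\qquad c_0=1,\quad|c_\alpha|\leq1.
\]
Let $s_\alpha=\sum_j\alpha_j$, and let $\alpha^\perp$ be the projection of $\alpha$ on the hyperplane orthogonal to $(1,\ldots,1)$. For a standard normal sample, the vector $Z$ of residuals is standard normal on this hyperplane and independent of $\bar X$. Hence the joint d.f. of $(\bar X,S^2)$ under $F_k^{\no}$ is $H=\sum c_\alpha A_\alpha(t_1)B_\alpha(t_2)$, where
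\[
A_\alpha=E_\Phi\,e^{iks_\alpha\bar X}I\{\bar X\leq t_1\},\qquad B_\alpha=E_\Phi\,e^{ik\alpha^\perp\cdot Z}I\{|Z|^2\leq t_2\}.
\]
All bounds below are uniform in $t_1,t_2\leq\infty$. If $s_\alpha\neq0$, integration by parts gives $A_\alpha=O(k^{-1})$. The Fourier transform of a ball of radius $s$ in $\mathbb R^{m-1}$ is at most $Cs^{(m-2)/2}|t|^{-m/2}$ in modulus at frequency $t$. Moreover, for $t_2\geq0$,
\[
e^{-|y|^2/2}I\{|y|^2\leq t_2\}=\int_0^\infty I\{|y|\leq\min(s,\sqrt{t_2})\}\,se^{-s^2/2}ds.
\]
So $B_\alpha=O(k^{-m/2})$ if $\alpha^\perp\neq0$.

Among the terms with $\alpha\neq0$, those with $\alpha^\perp=0$ add up to $a(t_1)B_0$, where $a=O(k^{-1})$. Those with $s_\alpha=0$ add up to $A_0b(t_2)$, where $b=O(k^{-m/2})$. Therefore
\[
H=(A_0+a)(B_0+b)+O(k^{-(m+2)/2}).
\]
The expression $\Delta=H(t_1,t_2)H(\infty,\infty)-H(t_1,\infty)H(\infty,t_2)$ vanishes when $H$ is replaced by a product. This proves the bound on $\kappa^{\no}$.

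Under $F_k^{\ex}$, the density of the minimum and the range at $(y,t)\in(0,\infty)^2$ is a bounded multiple of
\[
e^{-2y-t}\sum_{\alpha\in\{-1,0,1\}^2}c_\alpha e^{ik((\alpha_1+\alpha_2)y+\alpha_2t)}.
\]
The same argument applies, with each oscillating factor contributing $O(k^{-1})$. Thus $\kappa^{\ex}=O(k^{-2})$.

It remains to bound the distances. In either case let $F_0$ be the unperturbed law. Suppose that $\omega(F_k,G_k)=o(1/k)$ along a sequence $k\to\infty$, where $G_k(x)=F_0((x-\mu_k)/\sigma_k)$. Since $F_k\to F_0$ uniformly,
\[
\int_0^1\big(F_0(\mu_k+\sigma_kF_0^{-1}(s))-s\big)^2ds\to0,
\]
and so $(\mu_k,\sigma_k)\to(0,1)$. It follows that $\|F_k-G_k\|_{L^2[1,3]}=o(1/k)$. Take second differences with step $\pi/k$ at $x\in[1,2]$. For $G_k$ they are $O(k^{-2})$, while for $F_k$ they equal $-4k^{-1}F_0'(x)\cos kx+O(k^{-2})$. The latter function has $L^2[1,2]$-norm at least $c/k$, a contradiction.
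\end{proof}

\section{Worst-case Bahadur slopes of the tests}
Let $K_n^{\no}$ and $K_n^{\ex}$ be the versions of $K_n$ for the two characterizations. The second is the exponentiality statistic of \cite{mo}. Both are free of location and scale, so each has a single null distribution, which we indicate by $P_0$. The test of level $\alpha\in(0,1)$ rejects when $K_n>x_{n,\alpha}$, where $x_{n,\alpha}$ is the least $x$ with $P_0\{K_n>x\}\leq\alpha$.

The attained level $L_n$ is the function $x\mapsto P_0\{K_n\geq x\}$ evaluated at the observed statistic. Under an alternative $F$, let $c_-(F)$ and $c_+(F)$ be the lower and upper limits of $-2n^{-1}\log L_n$. They are almost surely constant by the Hewitt--Savage law. Both equal the Bahadur exact slope \cite{bahadur} whenever it exists.

Let $d(F)$ be the infimum of $\omega(F,G)$ over the null family, $\no$ or $\ex$. Let $\mathcal F_\eta$ be the class of continuous $F$ with $d(F)\geq\eta$. With a sufficiently large $C$, put
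\begin{align*}
\beta&=m+2,&l(\eta)&=\log^C(1/\eta)&&\text{for }K_n^{\no},\ m\geq3,\\
\beta&=4,&l(\eta)&=1&&\text{for }K_n^{\ex}.
\end{align*}

\begin{theorem}\label{tests}
The following statements hold for each of the two tests.

(a) For all sufficiently small $\eta>0$,
\[
c\,\eta^\beta/l(\eta)\leq\inf_{F\in\mathcal F_\eta}c_-(F)\leq\inf_{F\in\mathcal F_\eta}c_+(F)\leq C\eta^\beta.
\]

(b) If $\eta_n\to0$ and $n\eta_n^\beta/l(\eta_n)\to\infty$, then at every level the power tends to $1$ uniformly over $\mathcal F_{\eta_n}$.

(c) If $\eta_n>0$ and $n\eta_n^\beta\to0$, there is a sequence of alternatives from $\mathcal F_{\eta_n}$ against which, at every sufficiently small fixed level, the power is eventually at most $1/2$.
\end{theorem}
\begin{proof}
We first check the condition of Lemma \ref{dev}(b) for the standard null laws at $t_1=t_2=1$. As $x\to\infty$, the function \eqref{xi} tends to $ab>0$ in the normal case, and to $b(e^{-1}-e^{-2})>0$ in the exponential case. So it is not almost surely zero.

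By Lemma \ref{dev}(a), $K_n\to\kappa(F)$ almost surely. Applying both parts of that lemma under the null hypothesis, we obtain
\[
c_-(F)\geq c\,\kappa(F)^2,\qquad c_+(F)\leq C\kappa(F)^2,
\]
the second bound provided that $\kappa(F)$ is small.

Let $\eta$ be small. By Theorems \ref{main} and \ref{thExp}, $\kappa(F)^2\geq c\eta^\beta/l(\eta)$ for all $F\in\mathcal F_\eta$. Theorem \ref{sharp}, with $k=c/\eta$, gives a member of $\mathcal F_\eta$ with $\kappa^2\leq C\eta^\beta$. This proves (a).

Lemma \ref{dev}(a) shows that $x_{n,\alpha}=O(n^{-1/2})$. In case (b), $\sqrt n\,\kappa(F)\to\infty$ uniformly over $\mathcal F_{\eta_n}$, and the same lemma gives the claim.

In case (c), Theorem \ref{sharp} provides alternatives with $\sqrt n\,\kappa\to0$. By Lemma \ref{dev}(a) there is a constant $y$ such that, under these alternatives, $P\{\sqrt nK_n>y\}\leq1/2$ for large $n$. The number $\alpha_0=\liminf P_0\{\sqrt nK_n>y\}$ is positive by Lemma \ref{dev}(b). For $\alpha<\alpha_0$ we have $x_{n,\alpha}>y/\sqrt n$ for large $n$, and (c) follows.
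\end{proof}

For comparison, consider the test based on the Kolmogorov distance from the empirical d.f. to the null family. By the Dvoretzky--Kiefer--Wolfowitz inequality, its lower slope is at least $c\eta^2$ on $\mathcal F_\eta$. Against the alternatives of Theorem \ref{sharp}, the slopes of $K_n^{\no}$ and $K_n^{\ex}$ are therefore at most $Ck^{-m}$ and $Ck^{-2}$ times the slope of that test. These alternatives oscillate more and more rapidly, so there is no conflict with the positive local efficiencies found in \cite{mo} for fixed parametric families.

\section{Conclusion}
For every fixed $m\geq3$ we have shown that Geary's characterization is stable at a power rate, without moment or smoothness conditions. The optimal exponent in the Cram\'er--von Mises distance is $2/(m+2)$. In that distance the corresponding Kolmogorov-type test has detection rate $n^{-1/(m+2)}$, up to logarithms and in the sense of Theorem \ref{tests}. Thus a larger subsample size makes its worst-case behavior poorer. The exponentiality test of \cite{mo}, viewed as a test for the shifted family, has detection rate $n^{-1/4}$.

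Two questions remain open. We have not determined the optimal exponent for Geary's characterization in the Kolmogorov distance; Theorems \ref{main} and \ref{sharp} place it between $2/(m+3)$ and $2/(m+2)$. We also do not know whether the logarithmic factors in Theorem \ref{main} are needed.

\begin{thebibliography}{99}
\bibitem{av} T.A. Azlarov, N.A. Volodin, \emph{Characterization Problems Associated with the Exponential Distribution}, Springer, New York, 1986.
\bibitem{bahadur} R.R. Bahadur, \emph{Some Limit Theorems in Statistics}, SIAM, Philadelphia, 1971.
\bibitem{fisz} M. Fisz, Characterization of some probability distributions, \emph{Skand. Aktuarietidskr.} 41 (1958), 65--67.
\bibitem{folland} G.B. Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.
\bibitem{geary} R.C. Geary, The distribution of ``Student's'' ratio for non-normal samples, \emph{Suppl. J. Roy. Statist. Soc.} 3 (1936), 178--184.
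\bibitem{hoang} Hoang Huu Nhu, On the stability of some theorems of characterization of the normal population, \emph{Teor. Veroyatnost. i Primenen.} 13 (1968), 308--314.
\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{klr} A.M. Kagan, Yu.V. Linnik, C.R. Rao, \emph{Characterization Problems in Mathematical Statistics}, Wiley, New York, 1973.
\bibitem{ks} T. Kawata, H. Sakamoto, On the characterisation of the normal population by the independence of the sample mean and the sample variance, \emph{J. Math. Soc. Japan} 1 (1949), 111--115.
\bibitem{kw} J. Kiefer, J. Wolfowitz, On the deviations of the empiric distribution function of vector chance variables, \emph{Trans. Amer. Math. Soc.} 87 (1958), 173--186.
\bibitem{ky83} L.B. Klebanov, R.V. Yanushkevichius, $\eps$-independence of the sample mean and the tubular statistics, \emph{Theory Probab. Appl.} 28 (1984), 165--172.
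\bibitem{ky85} L.B. Klebanov, R.V. Yanushkevichius, Estimation of stability in S.N. Bernshtein's theorem, \emph{Theory Probab. Appl.} 30 (1986), 383--386.
\bibitem{lm} C.C. Lin, G.S. Mudholkar, A simple test for normality against asymmetric alternatives, \emph{Biometrika} 67 (1980), 455--461.
\bibitem{lukacs} E. Lukacs, A characterization of the normal distribution, \emph{Ann. Math. Statist.} 13 (1942), 91--93.
\bibitem{lukacsSurvey} E. Lukacs, Stability theorems, \emph{Adv. Appl. Probab.} 9 (1977), 336--361.
\bibitem{mk} M.M. Mahvari, G. Kramer, Stability of Bernstein's theorem and soft doubling for vector Gaussian channels, arXiv:2212.04484.
\bibitem{meshalkin} L.D. Meshalkin, On the robustness of some characterizations of the normal distribution, \emph{Ann. Math. Statist.} 39 (1968), 1747--1750.
\bibitem{mo} B. Milo\v sevi\'c, M. Obradovi\'c, Two-dimensional Kolmogorov-type goodness-of-fit tests based on characterizations and their asymptotic efficiencies, arXiv:1505.07415.
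\bibitem{nikitin} Ya.Yu. Nikitin, Tests based on characterizations, and their efficiencies: a survey, arXiv:1707.01522.
\bibitem{np} Ya.Yu. Nikitin, E.V. Ponikarov, Rough large deviation asymptotics of Chernoff type for von Mises functionals and $U$-statistics, \emph{Proc. St. Petersburg Math. Soc.} 7 (1999), 124--167.
\end{thebibliography}

\end{document}
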